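# Information theory for the emergence of hydrodynamics in many-body systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** At long times, a gas with an enormous number of degrees of freedom is described by a few conserved densities. It has been proposed that such variables can be derived from a single principle: compress the present state while keeping what predicts the future. Existing solutions of this information bottleneck problem require Gaussian statistics, or isolated slow eigenvalues and strong compression. An interacting gas in a large volume has neither Gaussian statistics nor isolated eigenvalues. Here we solve the problem, to leading order at long times, for every lattice gas generated by a local, irreducible rule that conserves its species and preserves the uniform measure. The result holds in every dimension, at every level of compression, uniformly in the volume, and without detailed balance. The mutual information between two microstates equals that of linear fluctuating hydrodynamics. A noisy measurement of the density modes below a sharp cutoff is an optimal encoder, and every other optimal encoder stores the same amount about these modes and nothing else. The main tool is an entropy inequality showing that coarse densities exhaust the predictable part of the microstate.

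## I. INTRODUCTION

A drop of dye spreading in water involves a vast number of molecules, yet we forecast it from one smooth concentration field. Physics justifies this choice by a conservation law. That leaves open whether the choice is the best one. Some other function of the microstate, however intricate, might be cheaper to record or more informative about what comes next.

Schmitt *et al.* [1] made this question precise. They define the relevant variables of a dynamical system as the solution of an information bottleneck (IB) problem [2] between its present and its future. Their motivation is many-body systems that lack a clear separation of time scales. Their theorem treats a different regime, in which two eigenvalues of the transfer operator stand apart from the rest and the encoder has only just become nontrivial. A related perturbative analysis applies to field theories on long cylinders [3]. For Gaussian variables the solution is known at all levels of compression [4], and it has been interpreted as a renormalization group cutoff [5].

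An interacting gas in a large box falls outside these results. Its variables are discrete, its relaxation rates accumulate at zero, and its slow modes are extensive in number. Moreover, a stability analysis of the trivial encoder need not find the global optimum [6].

The classical limit theorems for such gases [7–9] do not settle the question either. They show that smooth averages of the density become Gaussian, but they do not exclude predictive information hidden in other observables. Gaussian hydrodynamics has been used to compute spatial mutual information, with the microscopic value checked numerically on small systems [10]. The closest rigorous descriptions of the full law of the microstate concern the symmetric simple exclusion process at times of order $N^2\log N$ in a box of side $N$, when only the slowest modes survive [11]. They rely on special properties of that model.

This work has three aims:

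(i) to compute the predictive information of an interacting lattice gas;

(ii) to find the global optimum of the IB problem at every level of compression;

(iii) to determine what all optimal encoders learn.

To our knowledge, these results are new even for simple exclusion. Section II sets up the problem, Sec. III states its solution, and Sec. IV describes the resulting latent variables. Complete proofs are in the Appendices.

## II. HYDRODYNAMICS AS COMPRESSION

### A. Lattice gases with local rules

Each of the $n=N^d$ sites of the torus $(\mathbb Z/N\mathbb Z)^d$ carries a label $\eta_x\in\{0,1,\dots,q\}$. We think of $0$ as a vacancy and of the other labels as $q\ge1$ species. Fix a cube $\Lambda$ with at least two sites per side. A *rule* is a Markov generator $L_0$ on $\{0,\dots,q\}^\Lambda$ that

- (a) conserves the number of sites with each label;
- (b) is irreducible once these numbers are fixed;
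- (c) preserves the uniform measure.

The gas evolves under $L=\sum_xL_x$, where $L_x$ is the translate of $L_0$ to $x+\Lambda$.

This class contains simple exclusion. It contains all exclusion processes with positive, translation-invariant, finite-range exchange rates that are reversible for the Bernoulli measures, including non-gradient ones. It also contains irreversible gases, such as exclusion combined with clockwise rotations of plaquettes.

Let $X_t$ be the stationary process with $m_\sigma$ sites of label $\sigma$. Its law $\pi$ at each time is uniform. Throughout, we consider any sequence of systems with

$$
t\to\infty,\qquad m_\sigma/n\to\rho_\sigma>0,\qquad N\ge c_0\sqrt t ,\tag{1}
$$

where $c_0>0$ is fixed. There is no upper bound on $N$. The natural unit of information is

$$
\mathcal V=n\,t^{-d/2},
$$

the number of regions whose side is the diffusion length. When $N$ is of order $\sqrt t$, an error $o(\mathcal V)$ is simply a vanishing number of nats.

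### B. The objective

An *encoder* is any random variable $H$ generated from $X_0$ with independent randomness. For a fixed $\beta>1$, the IB objective is

$$
\mathcal L_\beta(H)=I(H;X_0)-\beta\,I(H;X_t).
$$

For $\beta\le1$, a constant encoder is optimal. No structure is imposed on $H$, and the target $X_t$ is the entire future microstate.

### C. Hydrodynamic modes

Choose $u:\{0,\dots,q\}\to\mathbb R^q$ with zero mean and identity covariance under $\rho$. For wavevectors $k\in\frac{2\pi}N\mathbb Z^d\cap(-\pi,\pi]^d$, set

$$
\phi_k(x)=\frac{\cos k\cdot x+\sin k\cdot x}{\sqrt n},\qquad Y_k(\eta)=\sum_x\phi_k(x)\,u(\eta_x).
$$

The $\phi_k$ form an orthonormal basis, and $\nabla\phi_k=k\,\phi_{-k}$. We always exclude $k=0$, since $Y_0$ is constant.

The rule and the densities determine a *diffusion tensor* $\mathsf D$ (Appendix A). This is a linear map on $q\times d$ matrices with positive definite symmetric part. For simple exclusion at unit rate it is the identity. Define $q\times q$ matrices $A_k$ and $R_k$ by

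$$
v\cdot A_kv'=(v'\otimes k)\cdot\mathsf D(v\otimes k),\qquad R_k=e^{-tA_k}.
$$

A *mode* $\alpha$ consists of a wavevector $k$ and one term of a singular value decomposition of $R_k$. Write $r_\alpha$ for the singular value, and $v_\alpha,v'_\alpha$ for the right and left singular vectors. The present and future amplitudes of the mode are

$$
Y_\alpha=v_\alpha\cdot Y_k(X_0),\qquad Y'_\alpha=v'_\alpha\cdot Y_k(X_t).
$$

## III. THE OPTIMAL ENCODER IN TERMS OF HYDRODYNAMIC MODES

Call a mode *active* if $\beta r_\alpha^2>1$, and define

$$
\kappa_\alpha=\max\Big\{1,\frac{(\beta-1)r_\alpha^2}{1-r_\alpha^2}\Big\},\qquad
\mathcal R=\frac12\sum_{\alpha}\log\kappa_\alpha,\qquad
\mathcal P=\frac12\sum_{\alpha\ \rm active}\log\frac{1-1/\beta}{1-r_\alpha^2}.
$$

Let $Z_\alpha$ be independent standard Gaussians, independent of everything else. For a set $\mathcal S$ of modes, $Y^\delta_{\mathcal S}=(Y_\alpha+\delta Z_\alpha)_{\alpha\in\mathcal S}$ is a measurement of these modes at precision $\delta$. The noise is needed because exact real amplitudes could reveal the whole microstate through their digits.

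**Theorem** – *For every rule satisfying (a)–(c) and every $\beta>1$, the following hold in the limit (1).*

*(i) The predictive information is*

$$
I(X_0;X_t)=-\frac12\sum_\alpha\log(1-r_\alpha^2)+o(\mathcal V).
$$

*(ii) The optimum over all encoders is $\inf_H\mathcal L_\beta(H)=\mathcal R-\beta\mathcal P+o(\mathcal V)$. It is attained, up to $o(\mathcal V)$, by*

$$
H^*=\big(\sqrt{\kappa_\alpha-1}\;Y_\alpha+Z_\alpha\big)_{\alpha\ \rm active}.\tag{2}
$$

*(iii) Let $H$ be any sequence of encoders that is optimal up to $o(\mathcal V)$. Then $I(H;X_0)=\mathcal R+o(\mathcal V)$ and $I(H;X_t)=\mathcal P+o(\mathcal V)$. For every sequence of sets $\mathcal S$ of active modes,*

$$
\lim_{\delta\to0}\limsup_{t\to\infty}\frac1{\mathcal V}\Big|I(H;Y^\delta_{\mathcal S})-\frac12\sum_{\alpha\in\mathcal S}\log\kappa_\alpha\Big|=0 .\tag{3}
$$

*In particular, when $\mathcal S$ is the set of all active modes,*

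$$
\lim_{\delta\to0}\limsup_{t\to\infty}\frac1{\mathcal V}\,I(H;X_0\mid Y^\delta_{\mathcal S})=0 .\tag{4}
$$

Equation (3) fixes how an optimal encoder divides its memory among the modes. Equation (4) says that it stores nothing else.

**Proof** – We give the three steps here and prove them in the Appendices. The first step places the gas and its Gaussian hydrodynamics on one probability space.

**Proposition 1** – *One can construct independent vectors $U_k\sim\mathcal N(0,1_q)$ and independent vectors $\Xi_k\sim\mathcal N(0,1_q-R_kR_k^{T})$, with the family $(\Xi_k)$ independent of $(X_0,(U_k))$, such that $U'_k=R_kU_k+\Xi_k$ satisfies, for every fixed $M$,*

$$
\max_{0<|k|\le M/\sqrt t}\mathbb E\Big[|Y_k(X_0)-U_k|^2+|Y_k(X_t)-U'_k|^2\Big]\to0 .
$$

This is a form of the equilibrium fluctuation theorem [7–9] that is uniform in the volume (Appendices A and B). The second step is the main new ingredient. It shows that no predictive information hides outside the Gaussian field (Appendix C).

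**Proposition 2** – *Uniformly over all encoders, $I(H;X_t)\le I(H;U')+o(\mathcal V)$.*

For every encoder, $H-X_0-U$ and $H-U-U'$ are Markov chains. The third step uses this to transfer the Gaussian IB solution [4] to the gas (Appendix D). ∎

## IV. CHARACTERIZING THE LATENT VARIABLES

### A. A sharp cutoff emerges without a spectral gap

For one species, $A_k=k\cdot Dk$, where $D$ is the symmetric part of $\mathsf D$. The optimal encoder keeps exactly the modes with

$$
2t\;k\cdot Dk<\log\beta .
$$

In a box with $N$ of order $\sqrt t$, modes therefore enter in order of their relaxation rates, at $\beta=e^{2t\,k\cdot Dk}$. This establishes for lattice gases a cascade of the kind observed numerically in Ref. [1]. Only linear modes set thresholds. In the limiting Gaussian dynamics, the square of the mode $k$ relaxes more slowly than the mode $2k$, but it produces no transition of its own.

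With several species and detailed balance, $A_k$ is symmetric and the $v_\alpha$ are its eigenvectors. In general, the encoder selects singular vectors of $R_k$.

### B. Counting the variables that prediction needs

Take one species and let $N/\sqrt t\to\infty$. The sums become integrals. Expanding the logarithm in part (i) gives

$$
\frac{I(X_0;X_t)}{n}\sim\frac{\zeta(1+d/2)}{2\,(8\pi t)^{d/2}\sqrt{\det D}},
$$

where $\zeta$ is the Riemann zeta function. The microscopic rule enters only through $D$. The number of active modes per site is asymptotic to

$$
\frac{1}{\Gamma(1+d/2)\sqrt{\det D}}\Big(\frac{\log\beta}{8\pi t}\Big)^{d/2}.
$$

The limiting fraction of the predictive information that the encoder misses depends only on $d$ and $\beta$. For large $\beta$ it is asymptotic to $(\log\beta)^{d/2}/[\beta\,\Gamma(1+d/2)\,\zeta(1+d/2)]$. This answers the question of when to stop adding variables [1]. To miss only a fraction $\varepsilon$, of order $(\log 1/\varepsilon)^{d/2}$ real variables per diffusive region suffice.

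### C. The latent dynamics closes

Proposition 1 gives $Y_k(X_t)=R_kY_k(X_0)+\Xi_k+o(1)$ in mean square, with noise independent of the entire initial microstate. The retained amplitudes therefore obey a closed Markovian equation in the limit. In particular, $\|e^{tL}Y_k-R_kY_k\|_{L^2(\pi)}\to0$. Under detailed balance they are approximate eigenfunctions of the adjoint transfer operator, as anticipated in Ref. [1].

## V. CONCLUSION

For a broad class of interacting gases, optimal predictive compression of the microstate yields hydrodynamics. The objective makes no reference to space, conservation laws or Fourier modes. Its optimum nevertheless selects the conserved densities, imposes a wavenumber cutoff and fixes the precision of each mode.

The theorem is accurate to $o(\mathcal V)$ and gives no rate of convergence. In particular, it does not locate transitions that involve only $o(\mathcal V)$ nats. It does not cover equilibrium measures with spatial correlations, or gases with sound modes or a net drive.

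## Appendix A: The diffusion tensor

Appendices A and B follow Varadhan's non-gradient method [8,9].

**Conventions.** Constants $C,c$ depend only on $d,q,L_0,\rho,c_0$, and in Appendix D also on $\beta$. We write $\tau_x$ for translations and $\eta^{xy}$ for $\eta$ with the labels at $x$ and $y$ exchanged. For a nearest-neighbor bond $e$, let $\nabla_ef(\eta)=f(\eta^e)-f(\eta)$. This operator is self-adjoint under every exchangeable measure.

Let $\mathsf c_0$ be the rates of $L_0$. By (b), an exchange inside $\Lambda$ can be realized by a bounded number of transitions. Together with (c), this gives, under any exchangeable measure,

$$
c\sum_{e\subset\Lambda}\mathbb E(\nabla_ef)^2\le\frac12\,\mathbb E\sum_{\eta'}\mathsf c_0(\eta,\eta')\big(f(\eta')-f(\eta)\big)^2=-\mathbb E[fL_0f].\tag{A1}
$$

We also use that, for exchangeable $(\zeta_x)$ and $\sum_xg(x)=0$,

$$
\mathbb E\Big|\sum_xg(x)\zeta_x\Big|^2\le2\|g\|_2^2\,\mathbb E|\zeta_0|^2.\tag{A2}
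$$

### 1. The cell problem

Work on $\mathbb Z^d$ with the product measure $\nu$ whose marginals are $\rho$. A *form* is an element $\omega\in L^2(\nu)^d$. Its value on the bond $e=\{x,x+e_i\}$ is $\omega_e=\tau_x\omega_i$. For $\xi\in\mathbb R^{q\times d}$ and a local function $F$, the formal sum

$$
\Gamma_{\xi,F}=\sum_yu(\eta_y)\cdot\xi y+\sum_y\tau_yF
$$

has a well-defined gradient $\nabla\Gamma_{\xi,F}=(\nabla_{\{0,e_i\}}\Gamma_{\xi,F})_i$, which is a form. Let $\theta_\xi=\nabla\Gamma_{\xi,0}$, so that $(\theta_\xi)_i=\xi e_i\cdot(u(\eta_0)-u(\eta_{e_i}))$. Let $\mathcal G$ be the closure of $\{\nabla\Gamma_{0,F}\}$. Then $(\theta_\xi,\theta_\zeta)=2\,\xi\cdot\zeta$, and a telescoping sum shows that $\theta_\xi\perp\mathcal G$.

On functions of $\eta_\Lambda$, the kernel of $\mathsf S=\sum_{e\subset\Lambda}\nabla_e^2$ consists of the functions of the label counts. By (a) and (c), both $L_0$ and its adjoint annihilate this kernel. With $\mathsf S^+$ the pseudoinverse, it follows that

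$$
-L_0=\sum_{e,e'\subset\Lambda}\nabla_e\,\mathsf a_{ee'}\nabla_{e'},\qquad \mathsf a_{ee'}=-\nabla_e\mathsf S^+L_0\mathsf S^+\nabla_{e'} .\tag{A3}
$$

Let $\mathsf a^x$ denote the translates of these local operators. Define a bounded *flux* operator on forms by

$$
(J\omega)_e=\sum_{x:\,e\subset x+\Lambda}\ \sum_{e'\subset x+\Lambda}\mathsf a^x_{ee'}\,\omega_{e'} .
$$

Translation invariance gives $(J\nabla\Gamma,\nabla\Gamma')=-\mathbb E_\nu[\Gamma'L_0\Gamma]$, where the formal sums may be truncated far from $\Lambda$. By (A1), $J$ is coercive on $\{\theta_\xi\}\oplus\mathcal G$.

By the Lax–Milgram lemma, there is a unique $\omega^\xi\in\theta_\xi+\mathcal G$ with $J\omega^\xi\perp\mathcal G$. It is linear in $\xi$. We define $\mathsf D$ by

$$
\zeta\cdot\mathsf D\xi=(J\omega^\xi,\theta_\zeta).
$$

Then $\xi\cdot\mathsf D\xi=(J\omega^\xi,\omega^\xi)\ge c|\xi|^2$. Moreover, $J\omega^\xi-\frac12\theta_{\mathsf D\xi}$ is orthogonal to $\{\theta_\zeta\}\oplus\mathcal G$.

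### 2. Closed forms

A *cycle* is a finite family $\gamma=(\gamma_e)$ of local functions with $\sum_e\nabla_e\gamma_e=0$. It defines a form $\bar\gamma_i=\sum_y\tau_{-y}\gamma_{\{y,y+e_i\}}$, which satisfies $(\bar\gamma,\omega)=\sum_e\mathbb E_\nu[\gamma_e\omega_e]$.

**Lemma 1** – *A form orthogonal to every $\bar\gamma$ belongs to $\{\theta_\xi\}\oplus\mathcal G$.*

This is Varadhan's lemma [8]; see Ref. [12] for a general version. We include a Fourier proof, in the spirit of Quastel's work [8], which also covers several species in $d=1$.

**Proof** – Let $\omega$ be such a form and $Q$ a cube. On functions of $\eta_Q$, the family $(\mathbb E[\omega_e|\eta_Q])_{e\subset Q}$ is orthogonal to the kernel of $\gamma\mapsto\sum_e\nabla_e\gamma_e$. It therefore equals $(\nabla_eh_Q)_{e\subset Q}$ for some function $h_Q$.

Use the orthonormal basis $\psi_\mu=\prod_xu_{\mu_x}(\eta_x)$. Here $u_0=1$, and $\mu:\mathbb Z^d\to\{0,\dots,q\}$ has finite support. Since $\psi_\mu(\eta^e)=\psi_{\mu^e}(\eta)$, the coefficients $\hat\omega(\mu,e)=\mathbb E[\omega_e\psi_\mu]$ sum to zero around every closed path of exchanges. Hence

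$$
\hat\omega(\mu,e)=h(\mu^e)-h(\mu)
$$

for some function $h$. These coefficients are translation invariant and square summable modulo translations.

The sectors in which $\mu$ has a given multiset of nonzero labels are orthogonal, so we treat them separately. The empty sector vanishes. In the one-point sectors $h$ is affine, which gives some $\theta_\xi$.

In a sector with $p\ge2$ points, view $h$ as a function on tuples of distinct sites in $(\mathbb Z^d)^p$. Extend it to all tuples as $h\circ\iota$, where $\iota$ moves each point in turn along $e_1$ to the first site not occupied by an earlier point. The map $\iota$ commutes with translations and fixes tuples of distinct sites. It sends neighboring tuples to tuples that are a bounded number of exchanges apart.

The lattice gradient $(w_j)_{j\le dp}$ of $h\circ\iota$ is therefore a square-summable field on the group $\mathbb Z^{dp}/\mathbb Z^d\cong\mathbb Z^{d(p-1)}$, and it is curl-free. Let $g_j$ be the images of the unit vectors in this group. At each nontrivial character $\chi$, the curl-free condition gives

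$$
\hat w_j(\chi)=f(\chi)\,(\chi(g_j)-1),
$$

where $f$ is square integrable with the weight $\sum_j|\chi(g_j)-1|^2$. Approximating $f$ by trigonometric polynomials shows that $(w_j)$ is an $\ell^2$ limit of gradients of finitely supported functions on the group.

Restrict these functions to tuples of distinct sites, and symmetrize over points with equal labels. The results are the coefficients of formal sums $\Gamma_{0,F}$. An exchange takes at most two lattice steps, so the gradients of these sums converge to the given sector of $\omega$. ∎

By Lemma 1, $J\omega^\xi-\frac12\theta_{\mathsf D\xi}$ is a limit of forms $\bar\gamma$. For each $\epsilon>0$ we can thus choose local functions $F^\xi$ and cycles $\gamma^\xi$, linear in $\xi$, such that $\Gamma^\xi=\Gamma_{\xi,F^\xi}$ satisfies

$$
J\nabla\Gamma^\xi=\tfrac12\theta_{\mathsf D\xi}+\bar\gamma^\xi+\varrho^\xi,\qquad\|\varrho^\xi\|\le\epsilon|\xi|,\tag{A4}
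$$

$$
\big|(J\nabla\Gamma^\xi,\nabla\Gamma^\xi)-\xi\cdot\mathsf D\xi\big|\le\epsilon|\xi|^2.\tag{A5}
$$

The remainder $\varrho^\xi$ consists of local functions.

## Appendix B: Coupling the gas to Gaussian hydrodynamics

Here we prove Proposition 1. Fix $\epsilon\in(0,1)$, an integer $b$, and $M$, and consider $0<|k|\le M/\sqrt t$. The symbols $O(\cdot)$ and $o(1)$ may depend on $\epsilon,b,M$, but are uniform in $k$. Brackets denote the inner product of $L^2(\pi)$, and $\mathcal D(f)=\sum_e\|\nabla_ef\|^2$. Expectations of local functions under $\pi$ converge to those under $\nu$.

### 1. The drift

For a unit vector $v$, put $\xi=v\otimes k$ and define the corrected mode

$$
v\cdot\tilde Y_k=v\cdot Y_k+\sum_x\phi_{-k}(x)\,\tau_xF^\xi .
$$

Under $\pi$, the expectation of $\tau_xF^\xi\,\tau_yF^\xi$ takes the same value for all distant $x,y$. Since $\sum_x\phi_{-k}(x)=0$, this gives $\|\tilde Y_k-Y_k\|=O(|k|)$.

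For bonds $e$ at bounded distance from $x$, Taylor expansion gives

$$
\nabla_e(v\cdot\tilde Y_k)=\phi_{-k}(x)\,\nabla_e\Gamma^\xi+O(n^{-1/2}|k|^2).\tag{B1}
$$

By (A3) and the Cauchy–Schwarz inequality, for every $f$,

$$
-\langle f,L(v\cdot\tilde Y_k)\rangle=\sum_{e=\{x,x+e_i\}}\phi_{-k}(x)\big\langle\nabla_ef,(J\nabla\Gamma^\xi)_e\big\rangle+O(|k|^2)\,\mathcal D(f)^{1/2}.
$$

We insert the three terms of (A4).

- The remainder $\varrho^\xi$ contributes at most $(\epsilon+o(1))|k|\,\mathcal D(f)^{1/2}$.
- The term $\bar\gamma^\xi$ is a sum over translates of one cycle. Each translate would contribute zero if $\phi_{-k}$ were constant on its support. The total is therefore $O(|k|^2)\,\mathcal D(f)^{1/2}$.
- For the term $\frac12\theta_{\mathsf D\xi}$, use $\nabla_e(\theta_\zeta)_e=-2(\theta_\zeta)_e$ and sum by parts with
$$\phi_{-k}(x)-\phi_{-k}(x-e_i)=(1-\cos k_i)\,\phi_{-k}(x)-\sin k_i\;\phi_k(x).$$
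The result is $\langle f,v\cdot A_kY_k\rangle+O(|k|^3)\|f\|$.

Hence $L\tilde Y_k=-A_k\tilde Y_k+E_k+E_k'$, where

$$
|\langle f,v\cdot E_k\rangle|\le(\epsilon+o(1))|k|\,\mathcal D(f)^{1/2},\qquad\|E_k'\|=O(|k|^3).
$$

We use the Kipnis–Varadhan inequality, which does not require reversibility [13, Lemma 2.4]. It states that if $|\langle f,g\rangle|\le K\langle f,-Lf\rangle^{1/2}$ for all $f$, then $\mathbb E(\int_0^sg(X_{s'})\,ds')^2\le24K^2s$. By (A1), it applies to $E_k$.

We also have $\|e^{-sA_k}\|\le1$ and $\int_0^\infty\|A_ke^{-sA_k}\|\,ds\le C$. Dynkin's formula and an integration by parts in time now give

$$
\mathbb E\Big|Y_k(X_t)-R_kY_k(X_0)-\int_0^te^{-(t-s)A_k}\,d\mathcal M_k(s)\Big|^2\le CM^2\epsilon^2+o(1),\tag{B2}
$$

where $\mathcal M_k$ is the martingale of $\tilde Y_k$.

### 2. The noise

We extract independent noise from $\mathcal M_k$ by Poisson thinning, as in Kurtz's strong approximations [14].

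A *type* $a$ specifies a pattern in a fixed window around $\Lambda$, together with a transition of $L_0$ from this pattern, which has rate $c_a$. Take the window so large that the resulting jump of $\Gamma^\xi$ is determined by the type. Write this jump as $\xi\cdot z_a$, and let $\bar c_a$ be $c_a$ times the $\nu$-probability of the pattern. By (A1) and (A5), the matrix $\Sigma=\sum_a\bar c_a\,z_a\otimes z_a$ satisfies

$$
\|\Sigma-(\mathsf D+\mathsf D^T)\|\le2\epsilon .
$$

Tile the torus by boxes $Q$ with sides in $[b,2b]$, and choose $x_Q\in Q$. Let $\lambda_{Q,a}(\eta)$ be the total rate of transitions of type $a$ based at sites of $Q$. By the law of large numbers,

$$
\mathbb E\big|\lambda_{Q,a}-\bar c_a|Q|\big|\le(\epsilon_b+o(1))\,|Q|.
$$

Here and below, $\epsilon_b$ denotes quantities that tend to zero as $b\to\infty$ with $\epsilon$ fixed.

Construct the gas from independent unit Poisson processes on $[0,\infty)^2$, one for each pair $(Q,a)$, all independent of $X_0$. At a point $(s,y)$ with $y\le\lambda_{Q,a}(X_{s-})$, perform the transition at a uniformly chosen matching site of $Q$. Let $\bar N_{Q,a}$ be the compensated count of the points with $y\le\bar c_a|Q|$. The $\bar N_{Q,a}$ are independent of each other and of $X_0$.

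By (B1), the difference

$$
v\cdot\mathcal M_k-\sum_{Q,a}\phi_{-k}(x_Q)\,(\xi\cdot z_a)\,\bar N_{Q,a}
$$

is a martingale whose expected quadratic variation grows at rate at most $(\epsilon_b+o(1))|k|^2$.

Split $[0,t]$ into $\lceil t\rceil$ equal intervals $I$. The vectors $\sum_az_a\bar N_{Q,a}(I)$ are independent and centered, with covariance $|Q||I|\Sigma$. By the central limit theorem, each can be coupled to a Gaussian with covariance $|Q||I|(\mathsf D+\mathsf D^T)$, with mean square error at most $(C\epsilon+\epsilon_b)|Q||I|$. Do this independently for all pairs $(Q,I)$.

Realize these Gaussians as $(\mathsf D+\mathsf D^T)^{1/2}\sum_{x\in Q}\mathsf W_x(I)$, where the $\mathsf W_x$ are independent standard Brownian motions in $\mathbb R^{q\times d}$. For all $k\ne0$, define

$$
v\cdot\mathcal W_k=\sum_x\phi_{-k}(x)\,(v\otimes k)\cdot(\mathsf D+\mathsf D^T)^{1/2}\,\mathsf W_x,\qquad
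\Xi_k=\int_0^te^{-(t-s)A_k}\,d\mathcal W_k(s).
$$

By orthonormality, the $\mathcal W_k$ are independent Brownian motions with covariance $A_k+A_k^T$. The $\Xi_k$ are therefore independent, with covariance $1_q-R_kR_k^T$.

Freezing $\phi_{-k}$ on each $Q$ and $e^{-(t-s)A_k}$ on each $I$ costs $o(1)$ in mean square. By the Itô isometry, the stochastic integral in (B2) differs from $\Xi_k$ by at most $CM^2(\epsilon+\epsilon_b)+o(1)$ in mean square.

### 3. The initial condition

Take $X'$ with independent labels of law $\rho$. Obtain $X_0$ from it by relabeling a minimal set of sites, chosen exchangeably. A given site is relabeled with probability $o(1)$. By (A2), $\mathbb E|Y_k(X_0)-Y_k(X')|^2=o(1)$.

Independently in each box, couple $\sum_{x\in Q}u(X'_x)$ to $\sum_{x\in Q}G_x$ with mean square error $\epsilon_b|Q|$, where the $G_x$ are independent standard Gaussians in $\mathbb R^q$. Put $U_k=\sum_x\phi_k(x)G_x$. Then $\mathbb E|Y_k(X_0)-U_k|^2\le\epsilon_b+o(1)$. All of these variables are independent of the noise constructed above.

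The total error is at most $C(1+M^2)(\epsilon+\epsilon_b)+o(1)$, and the construction does not depend on $M$. Letting $\epsilon\to0$ and $b\to\infty$ sufficiently slowly along the sequence (1) proves Proposition 1. ∎

## Appendix C: Coarse densities exhaust the predictable information

Let $X\sim\pi$, let $W$ be any random variable, and write $p_W$ for the conditional law of $X$ given $W$. Define the discrete Fisher informations

$$
\mathcal F_{xy}=\mathbb E\sum_\eta\Big(\sqrt{p_W(\eta^{xy})}-\sqrt{p_W(\eta)}\Big)^2,\qquad\mathcal F(X|W)=\sum_e\mathcal F_e .
$$

The function $(\sqrt s-\sqrt{s'})^2$ is jointly convex. Hence $\mathcal F(X|W')\le\mathcal F(X|W)$ whenever $W'-W-X$ is a Markov chain.

For an integer $1\le\ell\le N$, tile the torus by a grid of boxes $Q_1,\dots,Q_K$ with sides in $[\ell,2\ell]$. Order them so that consecutive boxes share a face. Let $B_{j\sigma}$ be the number of sites of $Q_j$ with label $\sigma$. We write $\mathcal H$ for Shannon entropy.

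### 1. An entropy inequality

**Lemma 2** – *Let $O$ be any further random variable, and let $\hat B_{j\sigma}$ be estimates computed from $O$. Put*

$$
\Delta=\frac1K\sum_j\sum_{\sigma\ge1}\mathbb E|B_{j\sigma}-\hat B_{j\sigma}|.
$$

*For every integer $1\le w\le\lceil\ell^{d/2}\rceil$,*

$$
I(W;X)\le I(W;O)+C\ell^2\mathcal F(X|W)+C\frac n{\ell^d}\Big[\frac{w^2}{\ell^d}+\Big(\frac\Delta w\Big)^{1/4}\Big].\tag{C1}
$$

Splitting entropy into parts within and between blocks is the standard two-scale approach to logarithmic Sobolev inequalities [15]. The point of (C1) is that its error per block stays bounded as $\ell$ grows, and can be made small. Recording the block counts exactly would cost of order $\log\ell$ per block, which would overwhelm $\mathcal V$.

**Proof** – The counts $B$ are in bijection with the cumulative sums

$$
S_{j\sigma}=\sum_{i\le j}B_{i\sigma},\qquad j<K,\quad\sigma\ge1.
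$$

Let $\Theta$ be uniform on $[0,1)$ and independent of everything else, and set $T=\lfloor S/w+\Theta\rfloor$ coordinatewise. By the chain rule,

$$
I(W;X)\le I(W;O)+I(W;X|S)+I(W;S|T,\Theta)+\mathcal H(T|O,\Theta).\tag{C2}
$$

We bound the last three terms in turn.

We need one preliminary estimate. Let $Q$ be a box with sides in $[\ell,4\ell]$. Write the transposition of $x,y\in Q$ as a product of at most $C\ell$ nearest-neighbor exchanges along a coordinate path. Each bond is used by at most $C\ell^{d+1}$ pairs. The triangle and Cauchy–Schwarz inequalities give

$$
\sum_{x,y\in Q}\mathcal F_{xy}\le C\ell^{d+2}\sum_{e\subset Q}\mathcal F_e.\tag{C3}
$$

*Step 1: arrangements within blocks.* Given $S$, the restrictions $X^j$ of $X$ to the blocks are independent and uniform. Therefore

$$
I(W;X|S)\le\sum_jI(W;X^j\mid X^{-j}),
$$

where $X^{-j}$ is the configuration outside $Q_j$.

We use the logarithmic Sobolev inequality for the multislice [16]. For a law $p$ on the arrangements of given labels on $V$ sites, with each label occupying at least a fraction $\varsigma$ of the sites, it states that

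$$
D_{\rm KL}(p\,\|\,{\rm unif})\le\frac{C\log(1/\varsigma)}{V}\sum_{x,y}\sum_\eta\Big(\sqrt{p(\eta^{xy})}-\sqrt{p(\eta)}\Big)^2.
$$

Apply it to the conditional law of $X^j$ given $(W,X^{-j})$ whenever every count in $Q_j$ is at least half its mean. By Hoeffding's inequality, this condition fails with probability at most $Ce^{-c\ell^d}$. In that case we bound the divergence by $C\ell^d$. Using (C3), we obtain

$$
I(W;X|S)\le C\ell^2\mathcal F(X|W)+CK\ell^{-d}.
$$

*Step 2: counts within a quantization cell.* Given $(T,\Theta)$, the vector $S$ lies in a lattice cube with $w$ points per side. Its conditional entropy is at most that of the uniform law on this cube. Therefore $I(W;S|T,\Theta)$ is at most the mean divergence of the law of $S$ given $(W,T,\Theta)$ from that uniform law.

A law $p$ on an interval of $w$ points satisfies $D_{\rm KL}(p\|{\rm unif})\le Cw^2\sum_s(\sqrt{p(s+1)}-\sqrt{p(s)})^2$, and this inequality tensorizes [17]. Hence

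$$
I(W;S|T,\Theta)\le Cw^2\sum_{j,\sigma}\Phi_{j\sigma},\qquad
\Phi_{j\sigma}=\mathbb E\sum_b\Big(\sqrt{P_W(b')}-\sqrt{P_W(b)}\Big)^2 .
$$

Here $P_W$ is the conditional law of $B$, extended by zero to inadmissible counts. The vector $b'$ is obtained from $b$ by increasing $S_{j\sigma}$ by one.

This step corresponds to exchanging a $0$ in $Q_j$ with a $\sigma$ in $Q_{j+1}$. A configuration with counts $b$ admits $g(b)=b_{j0}\,b_{j+1,\sigma}$ such exchanges. A configuration with counts $b'$ arises from $g'(b')=b'_{j\sigma}\,b'_{j+1,0}$ of them. Apply the triangle inequality in $\ell^2$ over all these exchanges, and then sum over $b$:

$$
\mathbb E\sum_b\Big(\sqrt{g(b)P_W(b)}-\sqrt{g'(b')P_W(b')}\Big)^2\le\sum_{x\in Q_j,\ y\in Q_{j+1}}\mathcal F_{xy}.
$$

Let $\bar g=(m_0m_\sigma/n^2)|Q_j||Q_{j+1}|$, which is of order $\ell^{2d}$. The counts have variance at most $C\ell^d$, so

$$
\mathbb E\big(\sqrt{g(B)}-\sqrt{\bar g}\big)^2\le\mathbb E\big(g(B)-\bar g\big)^2/\bar g\le C\ell^d .
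$$

The same bound holds for $g'$. The average of $P_W$ is the law of $B$, so replacing $g$ and $g'$ by $\bar g$ gives

$$
\bar g\,\Phi_{j\sigma}\le3\sum_{x\in Q_j,\ y\in Q_{j+1}}\mathcal F_{xy}+C\ell^d.
$$

Apply (C3) to $Q_j\cup Q_{j+1}$ and sum over $j,\sigma$. We obtain

$$
I(W;S|T,\Theta)\le C\frac{w^2}{\ell^d}\big[\ell^2\mathcal F(X|W)+K\big],
$$

where $w^2/\ell^d\le4$.

*Step 3: locating the cell.* An integer random variable $Z$ satisfies $\mathcal H(Z)\le C\sqrt{\mathbb E|Z|}$, by comparison with a geometric law. Also, $\mathbb E|\lfloor x+\Theta\rfloor-\lfloor y+\Theta\rfloor|=|x-y|$ for real $x,y$.

We may assume $\Delta>0$. Let $\hat S$ be the cumulative sums of $\hat B$, and let $w'=\sqrt{\Delta w}$. With an independent copy $\Theta'$ of $\Theta$, set

$$
T'=\lfloor(S-\hat S)/w'+\Theta'\rfloor .
$$

The increments of $T'$ in $j$ have mean absolute value $\mathbb E|B_{j\sigma}-\hat B_{j\sigma}|/w'$. By concavity of the square root, $\mathcal H(T')\le CK\sqrt{\Delta/w'}$.

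The vector $\check S=\hat S+w'T'$ is within $w'$ of $S$ in every coordinate, and $(S,\check S)$ is independent of $\Theta$. Each coordinate of $T-\lfloor\check S/w+\Theta\rfloor$ therefore has mean absolute value at most $w'/w$. It follows that

$$
\mathcal H(T|O,\Theta)\le CK\big(\sqrt{\Delta/w'}+\sqrt{w'/w}\big)\le CK(\Delta/w)^{1/4}.
$$

Inserting the three bounds into (C2), with $K\le n/\ell^d$, proves (C1). ∎

### 2. The rate of information decay

In Lemma 2, take $O$ constant, $\hat B=\mathbb EB$ and $w=\lceil\ell^{d/2}\rceil$. Then $\Delta\le Cw$, and we obtain

$$
I(W;X)\le C_1\ell^2\mathcal F(X|W)+C_1n\ell^{-d}\qquad(1\le\ell\le N).\tag{C4}
$$

This is an entropic analogue of Nash's inequality, and we use it as Nash did [18].

Let $\mathcal I(s)=I(X_0;X_s)$. Write $p$ for the law of $X_s$ given $X_0$, and $\mathsf c$ for the rates of $L$. By (c),

$$
-\mathcal I'(s)=\mathbb E\sum_{\eta,\eta'}\mathsf c(\eta,\eta')\Big[p(\eta)\log\frac{p(\eta)}{p(\eta')}-p(\eta)+p(\eta')\Big].
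$$

The bracket is at least $(\sqrt{p(\eta)}-\sqrt{p(\eta')})^2$. By (A1),

$$
-\mathcal I'(s)\ge c\,\mathcal F(X_s|X_0).\tag{C5}
$$

Take $C_1\ge\log(q+1)$ and set $a_j=2C_1n2^{-jd}$, so that $\mathcal I(0)\le a_0$. Suppose $2^j\le N$. While $\mathcal I\ge a_j$, Eqs. (C4) and (C5) with $\ell=2^j$ give $-\mathcal I'\ge c\,4^{-j}\mathcal I$. Thus $\mathcal I$ falls from $a_{j-1}$ to $a_j$ within a time $C4^j$. Summing these times gives

$$
\mathcal I(s)\le Cn\max(s^{-d/2},N^{-d}).
$$

By stationarity and the Markov property, $\mathcal F(X_t|X_0)\le\mathcal F(X_t|X_{t-s})=\mathcal F(X_s|X_0)$ for $s\le t$. Integrating (C5) over $[t/2,t]$ then shows that every encoder satisfies

$$
\mathcal F(X_t|H)\le\mathcal F(X_t|X_0)\le C\,\mathcal I(t/2)/t\le C\,\mathcal V/t .\tag{C6}
$$

### 3. Proof of Proposition 2

Fix small $\varepsilon,\delta>0$ and a large $M$. Apply Lemma 2 with

$$
W=H,\quad X=X_t,\quad O=U',\quad\ell=\lceil\varepsilon\sqrt t\rceil,\quad w=\lceil\delta\ell^{d/2}\rceil.
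$$

Write $\mathbf 1\{\eta_x=\sigma\}=\rho_\sigma+s_\sigma\cdot u(\eta_x)$ with $s_\sigma\in\mathbb R^q$, and let $\hat Q_j(k)=\sum_{x\in Q_j}\phi_k(x)$. Then

$$
B_{j\sigma}=\mathbb EB_{j\sigma}+\sum_{k\neq0}\hat Q_j(k)\,s_\sigma\cdot Y_k(X_t).
$$

Define $\hat B_{j\sigma}$ by keeping only the terms with $|k|\le M/\sqrt t$, and replacing $Y_k(X_t)$ by $U'_k$ in them.

The indicators of the blocks are orthogonal, with squared norm at most $(2\ell)^d$, and $O(\mathcal V)$ wavevectors are kept. By Proposition 1, the replacement error has mean square $o(\ell^d\mathcal V)$ when summed over the blocks. Since $K\ge c\,\varepsilon^{-d}\mathcal V$, this is $o(\ell^d)$ per block.

The Dirichlet kernel bound gives $\sum_{|k|>\lambda}\hat Q_j(k)^2\le C\ell^{d-1}/\lambda$. By (A2), the discarded terms have mean square at most $C\ell^d/(\varepsilon M)$ per block. Therefore $\Delta/w\le C\delta^{-1}(\varepsilon M)^{-1/2}+o(1)$.

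Equations (C1) and (C6) now give, uniformly in $H$,

$$
\frac{I(H;X_t)-I(H;U')}{\mathcal V}\le C\varepsilon^2+C\varepsilon^{-d}\Big[\delta^2+\delta^{-1/4}(\varepsilon M)^{-1/8}\Big]+o(1).
$$

Let $M\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. ∎

## Appendix D: From the Gaussian bottleneck to the gas

### 1. Three elementary tools

*Tails.* We have $r_\alpha\le e^{-ct|k|^2}$. For every $s>0$, at most $Cs^d\mathcal V$ modes have $\sqrt t|k|\le s$. Summing over dyadic shells gives $-\sum_\alpha\log(1-r_\alpha^2)\le C\mathcal V$. The modes outside

$$
\mathcal K_M=\{\alpha:\ 1/M\le\sqrt t|k|\le M\}
$$

contribute a multiple of $\mathcal V$ that vanishes as $M\to\infty$. The same holds for $\mathcal R$ and $\mathcal P$, whose terms are at most $-C\log(1-r_\alpha^2)$. On $\mathcal K_M$, the $r_\alpha$ are bounded away from $1$. All active modes have $\sqrt t|k|\le C$.

*Noise absorbs small errors.* Let $V,V'$ be random vectors, $s$ a nonnegative diagonal matrix, and $Z$ a standard Gaussian independent of $(W,V,V')$. Then

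$$
I\big(W;V'+\sqrt{s^2+\delta^2}\,Z\big)\le I(W;V+sZ)+\frac{\mathbb E|V-V'|^2}{2\delta^2}.\tag{D1}
$$

To see this, write the variable on the left as $V_1+V_2$, where $V_1=V+sZ_1$ and $V_2=V'-V+\delta Z_2$ with independent Gaussians $Z_1,Z_2$. In terms of the differential entropy $h$, we have $I(W;V_2|V_1)\le h(V_2)-h(\delta Z_2)$. The Gaussian maximum entropy bound completes the argument.

*The Gaussian bottleneck* [4]. Put $U_\alpha=v_\alpha\cdot U_k$ and $U'_\alpha=v'_\alpha\cdot U'_k$. These are independent standard Gaussian pairs with correlations $r_\alpha$. Define

$$
f_\beta(r)=\min_{x\ge0}\Big[x+\frac\beta2\log\big(1-r^2+r^2e^{-2x}\big)\Big],\qquad
p_\beta(r)=\frac12\log_+\frac{1-1/\beta}{1-r^2}.
$$

For $r=r_\alpha$, the minimum is attained at $e^{2x}=\kappa_\alpha$. Thus $f_\beta(r_\alpha)=\frac12\log\kappa_\alpha-\beta p_\beta(r_\alpha)$ and $\partial_\beta f_\beta=-p_\beta$. For a set $\mathcal S$ of modes, define the excess

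$$
\mathcal E_\beta(\mathcal S)=I(H;U_{\mathcal S})-\beta I(H;U'_{\mathcal S})-\sum_{\alpha\in\mathcal S}f_\beta(r_\alpha).
$$

Whenever $H-U-U'$ is a Markov chain and $I(H;U)<\infty$,

$$
0\le\mathcal E_\beta(\mathcal S)\le\mathcal E_\beta({\rm all}).\tag{D2}
$$

Indeed, order the modes with $\mathcal S$ first, and let $x_\alpha=I(H;U_\alpha|U_{<\alpha})$. Data processing and the conditional entropy power inequality [19] give

$$
I(H;U'_\alpha|U'_{<\alpha})\le I(H,U_{<\alpha};U'_\alpha)\le-\tfrac12\log\big(1-r_\alpha^2+r_\alpha^2e^{-2x_\alpha}\big).
$$

By the chain rule, both excesses are partial sums of one series with nonnegative terms.

### 2. The converse bounds

Proposition 2 with $H=X_0$ gives $I(X_0;X_t)\le I(U;U')+o(\mathcal V)$. This is the upper bound in (i).

For any encoder,

$$
\mathcal L_\beta(H)-(\mathcal R-\beta\mathcal P)=\big[I(H;X_0)-I(H;U)\big]+\mathcal E_\beta({\rm all})+\beta\big[I(H;U')-I(H;X_t)\big].\tag{D3}
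$$

The first two terms are nonnegative. By Proposition 2, the third is at least $-o(\mathcal V)$. This is the lower bound in (ii).

### 3. The bounds are attained

Let $\mathcal S\subset\mathcal K_M$ and $s_\alpha\ge0$. The vector $Y'_{\mathcal S}$ is a function of $X_t$. Applying (D1) twice, with Proposition 1, gives

$$
\begin{aligned}
I(Y_{\mathcal S}+sZ;X_t)&\ge I\big(U_{\mathcal S}+\sqrt{s^2+\delta^2}\,Z;\ U'_{\mathcal S}+\delta Z'\big)-o(\mathcal V)\\
&=-\frac12\sum_{\alpha\in\mathcal S}\log\Big(1-\frac{r_\alpha^2}{(1+s_\alpha^2+\delta^2)(1+\delta^2)}\Big)-o(\mathcal V).
\end{aligned}
$$

We let $\delta\to0$ and then $M\to\infty$, using the tail bound.

The choice $s=0$, $\mathcal S=\mathcal K_M$ gives the lower bound in (i). Taking $\mathcal S$ to be the active modes in $\mathcal K_M$, with $s_\alpha^2=1/(\kappa_\alpha-1)$, gives $I(H^*;X_t)\ge\mathcal P-o(\mathcal V)$.

Finally, $\mathbb EY_\alpha^2=1+o(1)$ uniformly over the active modes. The Gaussian maximum entropy bound gives

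$$
I(H^*;X_0)\le\frac12\sum_{\alpha\ \rm active}\log\big(1+(\kappa_\alpha-1)\,\mathbb EY_\alpha^2\big)=\mathcal R+o(\mathcal V).
$$

This completes the proof of (i) and (ii).

### 4. All optimal encoders learn the same modes

Let $H$ be optimal up to $o(\mathcal V)$. Each of the three terms in (D3) is then $o(\mathcal V)$. By (D2), $\mathcal E_\beta(\mathcal S)=o(\mathcal V)$ for every $\mathcal S$.

The function $p_\beta(r)$ is locally Lipschitz in $\beta$, uniformly in $r$. Near the given $\beta$, it is nonzero for only $O(\mathcal V)$ modes. For small $\varepsilon>0$, Eq. (D2) at $\beta\pm\varepsilon$ therefore gives

$$
0\le\mathcal E_{\beta\pm\varepsilon}(\mathcal S)=\mathcal E_\beta(\mathcal S)\mp\varepsilon\Big[I(H;U'_{\mathcal S})-\sum_{\alpha\in\mathcal S}p_\beta(r_\alpha)\Big]+O(\varepsilon^2\mathcal V).
$$

Since $\varepsilon$ is arbitrary,

$$
I(H;U'_{\mathcal S})=\sum_{\alpha\in\mathcal S}p_\beta(r_\alpha)+o(\mathcal V),\qquad I(H;U_{\mathcal S})=\frac12\sum_{\alpha\in\mathcal S}\log\kappa_\alpha+o(\mathcal V).\tag{D4}
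$$

Taking $\mathcal S$ to be all modes gives the stated values of $I(H;X_0)$ and $I(H;X_t)$.

Now let $\mathcal S$ consist of active modes. By (D1), $I(H;Y^\delta_{\mathcal S})\le I(H;U_{\mathcal S})+o(\mathcal V)$. With (D4), this is the upper bound in (3).

For the lower bound, put $\mathcal S'=\mathcal S\cap\mathcal K_M$ and $\tilde U=(U+\sqrt2\,\delta Z)/\sqrt{1+2\delta^2}$. By (D1),

$$
I(H;Y^\delta_{\mathcal S})\ge I(H;\tilde U_{\mathcal S'})-o(\mathcal V).
$$

For small $\delta$, we have $\tilde r_\alpha=r_\alpha\sqrt{1+2\delta^2}<1$ on $\mathcal S'$. The channel from $U_\alpha$ to $U'_\alpha$ then factors through $\tilde U_\alpha$, with correlation $\tilde r_\alpha$ in the second stage. Apply (D2) to this second stage and use (D4):

$$
I(H;\tilde U_{\mathcal S'})\ge\sum_{\alpha\in\mathcal S'}\big[\beta p_\beta(r_\alpha)+f_\beta(\tilde r_\alpha)\big]-o(\mathcal V).
$$

As $\delta\to0$, the summand tends to $\frac12\log\kappa_\alpha$, uniformly on $\mathcal K_M$. Letting $M\to\infty$ proves (3).

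Equation (4) follows from $I(H;X_0|Y^\delta_{\mathcal S})=I(H;X_0)-I(H;Y^\delta_{\mathcal S})$. ∎

## References

[1] M. S. Schmitt, M. Koch-Janusz, M. Fruchart, D. S. Seara, M. Rust, and V. Vitelli, *Information theory for dimensionality reduction in dynamical systems*, arXiv:2312.06608.

[2] N. Tishby, F. C. Pereira, and W. Bialek, *The information bottleneck method*, Proc. 37th Allerton Conference (1999).

[3] A. Gordon, A. Banerjee, M. Koch-Janusz, and Z. Ringel, Phys. Rev. Lett. **126**, 240601 (2021).

[4] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, J. Mach. Learn. Res. **6**, 165 (2005); F. Creutzig, A. Globerson, and N. Tishby, Phys. Rev. E **79**, 041925 (2009).

[5] A. G. Kline and S. E. Palmer, *Gaussian information bottleneck and the non-perturbative renormalization group*, arXiv:2107.13700.

[6] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, arXiv:1304.6133; T. Wu, I. Fischer, I. L. Chuang, and M. Tegmark, Entropy **21**, 924 (2019).

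[7] H. Spohn, *Large Scale Dynamics of Interacting Particles* (Springer, 1991); C. Kipnis and C. Landim, *Scaling Limits of Interacting Particle Systems* (Springer, 1999).

[8] S. R. S. Varadhan, *Nonlinear diffusion limit for a system with nearest neighbor interactions II*, Pitman Res. Notes Math. **283**, 75 (1993); J. Quastel, Comm. Pure Appl. Math. **45**, 623 (1992).

[9] T. Funaki, K. Uchiyama, and H.-T. Yau, IMA Vol. Math. Appl. **77**, 1 (1996); T. Funaki, *Equilibrium fluctuations for lattice gas*, in *Itô's Stochastic Calculus and Probability Theory* (Springer, 1996).

[10] R. Kobashi and K. Saito, *Mutual information in fluctuating hydrodynamics: Role of nonequilibrium long-range correlations*, arXiv:2611.37904.

[11] H. Lacoin, Ann. Probab. **44**, 3399 (2016); J. P. Chen, *Canonical local equilibrium and cutoff profiles for the symmetric exclusion process on discrete tori*, arXiv:2609.10304.

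[12] K. Bannai and M. Sasada, *Varadhan's decomposition of shift-invariant closed $L^2$-forms for large scale interacting systems on the Euclidean lattice*, arXiv:2111.08934.

[13] T. Komorowski, C. Landim, and S. Olla, *Fluctuations in Markov Processes* (Springer, 2012).

[14] T. G. Kurtz, Stochastic Process. Appl. **6**, 223 (1978).

[15] S.-L. Lu and H.-T. Yau, Commun. Math. Phys. **156**, 399 (1993); N. Grunewald, F. Otto, C. Villani, and M. G. Westdickenberg, Ann. Inst. H. Poincaré Probab. Stat. **45**, 302 (2009).

[16] J. Salez, *A sharp log-Sobolev inequality for the multislice*, Ann. H. Lebesgue **4**, 1143 (2021), Theorem 5. For two labels: T.-Y. Lee and H.-T. Yau, Ann. Probab. **26**, 1855 (1998).

[17] P. Diaconis and L. Saloff-Coste, Ann. Appl. Probab. **6**, 695 (1996).

[18] J. Nash, Amer. J. Math. **80**, 931 (1958).

[19] A. El Gamal and Y.-H. Kim, *Network Information Theory* (Cambridge University Press, 2011), Chap. 2.
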